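\documentclass[aps,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\spc}[1]{\mathcal{#1}}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\lst}[1]{\mathbf{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Chan}{\mathsf{Chan}}
\def\>{\rangle}
\def\<{\langle}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{A short proof of the characterisation of superpositions of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A superposition of two quantum channels is a channel on a direct sum
that acts as the given channels on the two summands. Chiribella and
Kristj\'ansson characterised superpositions both by block-diagonal
Kraus operators and by block-diagonal interactions with an environment.
Their proof reaches the interaction Hamiltonians by completing
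isometries to unitaries and taking logarithms. Here we give a proof that
needs neither step. A known Hamiltonian, built directly from the Kraus
operators, is block-diagonal by inspection, and its evolution is checked
on a two-dimensional subspace. The proof holds for all separable Hilbert
spaces. For $r$ Kraus operators it uses an environment with $r+1$
levels, one more than the original proof, and for infinite-dimensional
systems this extra level cannot always be removed.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Since the work of Stinespring \cite{stinespring} and of Hellwig and
Kraus \cite{hellwig,kraus}, a noisy quantum process has had two standard
descriptions: a list of operators on the system, and a reversible
interaction with an environment. Both are needed when a particle is sent
along two paths at once and meets a different process on each
\cite{aharonov,oi}. The resulting interference can improve communication
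\cite{gisin,abbott}, and underlies the coherent control of unknown
devices \cite{vanrietvelde}.

Chiribella and Kristj\'ansson (CK) built a theory of communication on
this phenomenon \cite{ck}. Their Theorem 1 identifies the superpositions
of two channels with the channels whose Kraus operators are direct sums,
and also with the channels generated by a direct sum of two
system--environment Hamiltonians. Parts of this picture go back to
\AA berg, who studied the same maps in finite dimensions under the names
of subspace preserving channels \cite{abergSP} and gluings
\cite{abergglue}, obtaining their Kraus form and a unitary realisation.
Chiribella and Yang proved an analogous result for energy-preserving
channels, allowing a time-dependent interaction \cite{yang}.

The substantial part of the theorem is the passage from Kraus operators
to Hamiltonians. CK accomplish it in stages. They form a Stinespring
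isometry and split it into two blocks, complete each block to a unitary,
arrange for the two unitaries to share an initial state of the
environment, and finally take a Hermitian logarithm of each unitary. Two
existence theorems enter here. The first, that the isometries can be
completed, rests on a dimension count and can fail in infinite
dimensions \cite{vomende}. The second, that unitaries have logarithms,
rests on the spectral theorem.

This paper proves the full theorem without either of them. The idea is
to construct the Hamiltonian first. Its exponential is then
automatically unitary, and needs to be computed only on the states that
actually occur as inputs. With a suitable Hamiltonian, each pure input
stays in a two-dimensional subspace, where it undergoes a Rabi
oscillation. The same formula serves for the two channels and for their
superposition, so that nothing has to be matched afterwards.

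The ingredients come from earlier work. Reserving an extra level for the
initial state of the environment is the device of Hellwig and Kraus
\cite{hellwig}, reviewed in Ref.~\cite{vomende}. The Hamiltonian is the
one used for short-time approximations of Lindblad evolutions, see
{\em e.g.}\ Equation (2) of Cleve and Wang \cite{cleve}. For a single
unitary it is the one-step case of Feynman's clock Hamiltonian
\cite{feynman}. The positivity argument that gives the Kraus form is
\AA berg's (Lemma 1 and Proposition 1 of Ref.~\cite{abergSP}). Our
contribution is the observation that this Hamiltonian, supplied with
Kraus operators and run for a finite time, replaces the entire dilation
argument in the CK theorem.

Section \ref{sec:framework} fixes the definitions and states the
theorem. Section \ref{sec:realisation} describes the Hamiltonian,
compares it with the closest earlier construction, and discusses
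independent channels and examples. Section \ref{sec:conclusions}
concludes. The whole proof of the theorem is in Appendix \ref{app:main},
which depends only on Section \ref{sec:framework}. Appendices
\ref{app:independent} and \ref{app:level} prove two complementary
results.

\section{Framework}\label{sec:framework}

Here we recall the setting of Ref.~\cite{ck}, in units where $\hbar=1$.

\subsection{Systems and sectors}

Every system $A$ has a separable Hilbert space $\spc H_A$, of finite or
infinite dimension. We write $\St(A)$ for its density operators and
$\Chan(A)$ for its channels, that is, the completely positive
trace-preserving maps from $A$ to itself. For a unit vector $|\eta\>$,
we abbreviate $|\eta\>\<\eta|$ to $\eta$.

We take for granted the Kraus representation \cite{kraus}, which is
already needed to state the theorem: a map $\map K$ is a channel if and
only if
\begin{align}\label{kraus}
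\map K(\rho)=\sum_{i=1}^r K_i\rho K_i^\dag\,,\qquad
\sum_{i=1}^r K_i^\dag K_i=I
\end{align}
for some list of operators $\lst K=(K_i)_{i=1}^r$. We allow $r=\infty$,
in which case the first sum converges in trace norm and the second
converges strongly.

Given an environment $E$, a unitary $U$ on system and environment, and a
pure state $\eta$ of $E$, we say that $(U,\eta)$ {\em realises} $\map K$
if
\begin{align}\label{realise}
\map K(\rho)=\Tr_E\big[U(\rho\otimes\eta)U^\dag\big]
\end{align}
for every state $\rho$.

The system $A\oplus B$ has Hilbert space $\spc H_A\oplus\spc H_B$. We
call $A$ and $B$ its {\em sectors}, denote their projectors by $P_A$ and
$P_B$, and regard $\St(A)$ and $\St(B)$ as subsets of $\St(A\oplus B)$.

\subsection{Superposition of channels}

\begin{defi}\label{def:sup}
A channel $\map S\in\Chan(A\oplus B)$ is a {\em superposition} of
$\map A\in\Chan(A)$ and $\map B\in\Chan(B)$ if it agrees with $\map A$
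on $\St(A)$ and with $\map B$ on $\St(B)$.
\end{defi}

This combines the two clauses of CK's definition: a state in either
sector stays in that sector (their No Leakage Condition), and the two
restrictions are $\map A$ and $\map B$.

\begin{theo}[CK, Theorem 1]\label{theo:main}
For channels $\map A\in\Chan(A)$, $\map B\in\Chan(B)$, and
$\map S\in\Chan(A\oplus B)$ on separable Hilbert spaces, these three
conditions are equivalent:
\begin{enumerate}
\item $\map S$ is a superposition of $\map A$ and $\map B$.
\item $\map S$ has Kraus operators $S_i=A_i\oplus B_i$, where $(A_i)$
and $(B_i)$ are Kraus representations of $\map A$ and $\map B$.
\item There are an environment $E$, a pure state $\eta$ of $E$,
Hamiltonians $H_{AE}$ on $\spc H_A\otimes\spc H_E$ and $H_{BE}$ on
$\spc H_B\otimes\spc H_E$, and a time $T$, such that the unitaries
\begin{align*}
U_{AE}&=\exp[-iH_{AE}T]\,,\\
U_{BE}&=\exp[-iH_{BE}T]\,,\\
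U&=\exp[-i(H_{AE}\oplus H_{BE})T]\,,
\end{align*}
together with $\eta$, realise $\map A$, $\map B$, and $\map S$,
respectively.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{app:main}. It derives Condition 2 for
every Kraus representation of $\map S$, and uses it for only one. Hence,
that condition can be read with either quantifier.

\section{Realisation through a Rabi oscillation}\label{sec:realisation}

Here we describe the interaction used in the proof, and draw some
consequences.

\subsection{The Hamiltonian}

For a Kraus representation $\lst K=(K_i)_{i=1}^r$, take an environment
with orthonormal basis $|0\>,|1\>,\dots,|r\>$, and set
\begin{align}\label{ham}
H[\lst K]:=\sum_{i=1}^r
\Big(K_i\otimes|i\>\<0|+K_i^\dag\otimes|0\>\<i|\Big)\,.
\end{align}
Physically, the environment starts in level $0$, and its transition to
level $i$ applies $K_i$ to the system. The normalisation in Equation
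\eqref{kraus} makes the total coupling strength the same for every input
$|\psi\>$. All inputs therefore oscillate in step, and at time $\pi/2$
the vector $|\psi\>\otimes|0\>$ has become
$-i\sum_jK_j|\psi\>\otimes|j\>$.

The formula involves only the operators $K_i$ and their adjoints, so it
inherits any direct sum structure that they have. Condition 3 then holds
with
\begin{align}
H_{AE}=H[\lst A]\,,\qquad H_{BE}=H[\lst B]\,,
\end{align}
where $\lst A=(A_i)$ and $\lst B=(B_i)$, and with $|\eta\>=|0\>$ and
$T=\pi/2$.

\subsection{Hamiltonian {\rm vs} unitary completion}

The shortest alternative that we can assemble from the literature
replaces CK's abstract completion with the explicit one of Hellwig and
Kraus \cite{hellwig,vomende}. Write $V$ for the column of Kraus
operators, and separate level $0$ from the other levels. Their unitary
$R$ and the Hamiltonian \eqref{ham} are
\begin{align}
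R=\begin{pmatrix}0&V^\dag\\ V&VV^\dag-I\end{pmatrix},\quad
H[\lst K]=\begin{pmatrix}0&V^\dag\\ V&0\end{pmatrix}.
\end{align}
To prove Theorem \ref{theo:main} with $R$, one introduces the lower
right block, which contains all the products $K_iK_j^\dag$, verifies
$R^2=I$ on the whole space, evaluates $R$ on the inputs, and passes to a
generator through $R=\exp[-i\pi(I-R)/2]$.

The lower right block serves only to make $R$ unitary. Once the matrix
is used as a Hamiltonian, that block can be dropped, together with the
check of unitarity and the passage to a generator. What remains is to
evolve the inputs.

\subsection{The superposition of independent channels}

The other theorem of Ref.~\cite{ck} concerns superpositions built from
two independent devices. It turns out to be a direct consequence of the
first.

Let $G$ be a $v$-dimensional system, representing the vacuum. A
{\em vacuum extension} of $\map A$ is a superposition
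$\widetilde{\map A}\in\Chan(A\oplus G)$ of $\map A$ with some channel on
$G$. By Condition 2 of Theorem \ref{theo:main}, a product
$\widetilde{\map A}\otimes\widetilde{\map B}$ of vacuum extensions
preserves the one-particle sector
\begin{align}\label{oneparticle}
(A\otimes G)\oplus(G\otimes B)\simeq(A\oplus B)\otimes G\,,
\end{align}
where the identification swaps the factors of the second summand. For a
pure vacuum state $\gamma$, the two extensions specify the channel
\begin{align}\label{indep}
\map S(\rho)=\Tr_G\big[(\widetilde{\map A}\otimes\widetilde{\map B})
(\rho\otimes\gamma)\big]\,.
\end{align}
This is the definition in Appendix B of Ref.~\cite{ck}: under the
identification \eqref{oneparticle}, the embedding used there is
$\rho\mapsto\rho\otimes\gamma$, and the vacuum-discarding map is
$\Tr_G$.

\begin{theo}[CK, Theorem 2]\label{theo:indep}
Let $\map A,\map B,\map S$ be channels on $A$, $B$, $A\oplus B$, and let
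$\gamma$ be a pure state of a $v$-dimensional system $G$. These two
conditions are equivalent:
\begin{enumerate}
\item Equation \eqref{indep} holds for some vacuum extensions of
$\map A$ and $\map B$ with vacuum $G$.
\item There are realisations $(U_{AE},\eta)$ of $\map A$ and
$(V_{BF},\phi)$ of $\map B$, and unitaries $U_{FG}$ and $V_{EG}$, such
that $\map S$ is realised by the state $\eta\otimes\phi\otimes\gamma$ of
$EFG$ and the unitary
\begin{align}\label{W}
W=(U_{AE}\otimes U_{FG})\oplus(V_{BF}\otimes V_{EG})\,.
\end{align}
\end{enumerate}
\end{theo}

The proof, in Appendix \ref{app:independent}, applies Theorem
\ref{theo:main} to each device and takes a tensor product. The
finite-dimensional case with $v=1$ is due to \AA berg (Proposition 3 of
Ref.~\cite{abergSL}).

\subsection{Examples}

\subsubsection{Pure erasure channels}

CK obtain classical communication from the vacuum extension with Kraus
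operators
$|\psi_0\>\<i|\oplus\alpha_i|{\rm vac}\>\<{\rm vac}|$, where
$i=1,\dots,d$ and $|\alpha\>=\sum_i\alpha_i|i\>$ is a unit vector. In
this case Equation \eqref{ham} gives
\begin{align}
\nonumber H_{AE}&=\sum_{i=1}^d|\psi_0\>\<i|\otimes|i\>\<0|+{\rm h.c.}\,,\\
H_{GE}&=|{\rm vac}\>\<{\rm vac}|\otimes|\alpha\>\<0|+{\rm h.c.}
\end{align}
The first Hamiltonian moves the message into the environment, while the
second prepares the environment in the state $|\alpha\>$. Coherence with
the vacuum survives to the extent that the message overlaps with
$|\alpha\>$.

\subsubsection{Channels that need the extra level}

Theorem \ref{theo:main} places no bound on the environment. Still, it is
worth noting that our proof uses $r+1$ levels, whereas CK's proof uses
$r$ levels for finite-dimensional systems. No construction that also
covers infinite-dimensional systems can save this level:

\begin{prop}\label{prop:level}
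Let $A$ and $B$ be infinite-dimensional. For every finite $r\ge1$, there
is a superposition with $r$ Kraus operators for which Condition 3 of
Theorem \ref{theo:main} requires $\dim\spc H_E\ge r+1$.
\end{prop}

The proof is in Appendix \ref{app:level}. It exploits the familiar
obstruction to completing isometries in infinite dimensions
\cite{vomende}.

\section{Conclusions}\label{sec:conclusions}

We have proved the CK characterisation of superpositions from a
vanishing sum of squares and the evolution of a two-level system.
Starting from the Hamiltonian removes the unitary completions, the
matching of environment states, and the logarithms. It also makes the
realisation explicit: the interaction in each sector is a fixed function
of the Kraus operators in that sector, while the initial state of the
environment and the interaction time do not depend on the channels.

\onecolumngrid
\appendix

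\section{Proof of Theorem \ref{theo:main}}\label{app:main}

$1\Longrightarrow2$. Let $(S_i)$ be any Kraus representation of
$\map S$. For a unit vector $|\psi\>\in\spc H_A$, the state
$\map S(\psi)$ lies in $\St(A)$, and therefore
\begin{align}
0=\Tr\big[P_B\,\map S(\psi)\big]=\sum_i\big\|P_BS_i|\psi\>\big\|^2\,.
\end{align}
Thus every $S_i$ maps $\spc H_A$ into itself. The same holds for
$\spc H_B$, so $S_i=A_i\oplus B_i$. For $\rho\in\St(A)$ we get
$\map A(\rho)=\map S(\rho)=\sum_iA_i\rho A_i^\dag$, and likewise for
$\map B$.

\medskip

$2\Longrightarrow3$. Let $r$ be the number of operators $S_i$, and let
$E$ have orthonormal basis $|0\>,|1\>,\dots,|r\>$. For any channel
$\map K$ with Kraus representation $\lst K=(K_j)_{j=1}^r$, put
\begin{align}\label{L}
H[\lst K]:=L+L^\dag\,,\qquad L:=\sum_{j=1}^rK_j\otimes|j\>\<0|\,,
\qquad\text{so that}\qquad L^\dag L=I\otimes|0\>\<0|\,.
\end{align}
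(If $r=\infty$, the sum converges strongly, since its terms have
orthogonal ranges and $\sum_jK_j^\dag K_j=I$.) Given a unit vector
$|\psi\>$, set
\begin{align}
|x\>:=|\psi\>\otimes|0\>\,,\qquad
|y\>:=L|x\>=\sum_{j=1}^rK_j|\psi\>\otimes|j\>\,.
\end{align}
We have $L^\dag|y\>=|x\>$ by Equation \eqref{L}, and
$L^\dag|x\>=L|y\>=0$ because $\<j|0\>=0$ for $j\ge1$. Hence $H[\lst K]$
exchanges $|x\>$ and $|y\>$. The vectors $|x\>\pm|y\>$ then have
eigenvalues $\pm1$, which gives
\begin{align}
e^{-i\pi H[\lst K]/2}\,|x\>
=\frac{-i\big(|x\>+|y\>\big)+i\big(|x\>-|y\>\big)}{2}=-i\,|y\>\,.
\end{align}
Now $\Tr_E|y\>\<y|=\map K(\psi)$, and every state is a mixture of pure
states. So $\big(e^{-i\pi H[\lst K]/2},|0\>\<0|\big)$ realises $\map K$.

Apply this to the three lists $\lst A=(A_j)$, $\lst B=(B_j)$, and
$\lst S=(A_j\oplus B_j)$. Equation \eqref{L} gives
$H[\lst S]=H[\lst A]\oplus H[\lst B]$ term by term. Therefore Condition
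3 holds with $H_{AE}=H[\lst A]$, $H_{BE}=H[\lst B]$, $|\eta\>=|0\>$, and
$T=\pi/2$.

\medskip

$3\Longrightarrow1$. We have $U=U_{AE}\oplus U_{BE}$. For
$\rho\in\St(A)$, the state $\rho\otimes\eta$ is supported in the first
summand, so
$\map S(\rho)=\Tr_E\big[U_{AE}(\rho\otimes\eta)U_{AE}^\dag\big]
=\map A(\rho)$. In the same way, $\map S$ agrees with $\map B$ on
$\St(B)$. \qed

\section{Proof of Theorem \ref{theo:indep}}\label{app:independent}

The vacuum extensions of $\map A$ are exactly the channels realised by
pairs $(U_{AE}\oplus V_{EG},\eta)$ in which $(U_{AE},\eta)$ realises
$\map A$ and $V_{EG}$ is any unitary. One inclusion is the implication
$1\Longrightarrow3$ of Theorem \ref{theo:main}. The other is the
argument for $3\Longrightarrow1$, which uses only the direct sum form of
the unitary. Similarly, the vacuum extensions of $\map B$ are exactly
the channels realised by pairs $(V_{BF}\oplus U_{FG},\phi)$ in which
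$(V_{BF},\phi)$ realises $\map B$.

For any two such pairs, $\widetilde{\map A}\otimes\widetilde{\map B}$ is
realised by the state $\eta\otimes\phi$ and the unitary
\begin{align}
(U_{AE}\oplus V_{EG})\otimes(V_{BF}\oplus U_{FG})\,.
\end{align}
This unitary is a direct sum of four blocks. The blocks over
$A\otimes G$ and $G\otimes B$ are $U_{AE}\otimes U_{FG}$ and
$V_{EG}\otimes V_{BF}$, so its restriction to the one-particle sector
\eqref{oneparticle} is the operator $W$ of Equation \eqref{W}.
Consequently,
\begin{align}
\Tr_G\big[(\widetilde{\map A}\otimes\widetilde{\map B})(\rho\otimes\gamma)\big]
=\Tr_{EFG}\big[W(\rho\otimes\eta\otimes\phi\otimes\gamma)W^\dag\big]
\qquad\forall\rho\in\St(A\oplus B)\,.
\end{align}
As the two pairs vary, the left side runs over the channels in Condition
1, and the right side over the channels in Condition 2. \qed

\section{Proof of Proposition \ref{prop:level}}\label{app:level}

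It suffices to find a channel $\map A$ with $r$ Kraus operators $A_i$
that has no realisation with an environment of dimension $n\le r$.
Indeed, after identifying $B$ with $A$, the operators $A_i\oplus A_i$
define a superposition, and Condition 3 for it includes a realisation of
$\map A$.

For $r=1$, let $A_1$ be an isometry that is not surjective. Then some
pure states are not outputs of $\map A$. A realisation with $n=1$ would
make $\map A$ a unitary channel, for which every pure state is an
output.

For $r\ge2$, split $\spc H_A$ into $r$ orthogonal infinite-dimensional
subspaces, and let $A_i^\dag$ be an isometry from $\spc H_A$ onto the
$i$-th one. Then $\sum_iA_i^\dag A_i=I$, so the operators $A_i$ define a
channel $\map A$. Suppose that $(U,\eta)$ realises it, with an
environment having orthonormal basis $|1\>,\dots,|n\>$ and $n\le r$. Fix
a unit vector $|\psi\>\in\spc H_A$, and sum
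$\<\psi|\map A(|e_m\>\<e_m|)|\psi\>$ over an orthonormal basis
$\{|e_m\>\}$ of $\spc H_A$. Computing this sum from Equations
\eqref{kraus} and \eqref{realise} gives
\begin{align}
r=\sum_{i=1}^r\big\|A_i^\dag|\psi\>\big\|^2
=\sum_{j=1}^n\big\|(I\otimes\<\eta|)\,U^\dag(|\psi\>\otimes|j\>)\big\|^2
\le n\,.
\end{align}
Hence $n=r$, and every term of the last sum equals $1$. This means that
$U^\dag(|\psi\>\otimes|j\>)$ belongs to $\spc H_A\otimes|\eta\>$ for all
$|\psi\>$ and $j$. The whole range of $U^\dag$ then lies in that
subspace, which is proper because $n\ge2$. This contradicts the
unitarity of $U$. \qed

\end{document}
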